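# The Limits of Multi-scale Affinity Alignment on Regular Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive multi-scale affinity alignment (Huang, Li and Ding, 2025) trains an encoder on the worst local contrastive loss at each scale of a hierarchy. We determine how small these losses can be simultaneously in dimension $d$. Our setting is the population loss on a regular hierarchy with $N$ points and depth $S$, with one shared encoder, one temperature, and the true clusters as regions. An explicit convex formula bounds all scales from below, and it is attained up to an additive $\log(S+1)$ using $S$ extra dimensions.

On deep scale-free trees with $d\sim\kappa\log N$, every fixed weighting of the scales that reaches the top of the tree leaves a positive fraction of the finest scales at chance. As $\kappa\to0$, this fraction tends to $1$ for global InfoNCE, but equals $1/e$ for the multi-scale objective. As $\kappa\to\infty$, the two fractions are asymptotic to $1/(2\kappa)$ and $1/(4\kappa\log\kappa)$. On the same trees, aligning every region to KL error $\varepsilon$ takes dimension exactly $(1+o(1))\log^2N/(6\varepsilon)$, for $N^{-o(1)}\le\varepsilon=o(\log N)$.

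## 1 Introduction

Contrastive learning (CL) fits one affinity graph to another. Data augmentation supplies a semantic graph, and the encoder supplies a graph of similarities between embeddings. The fitted graph often reproduces broad categories and misses their subdivisions. To address this, Huang, Li and Ding [1] restrict the InfoNCE loss to regions at several scales and minimize

$$\sum_{s=1}^S\ \max_{R\text{ at scale }s}\mathcal L(z,R)\tag{1}$$

over embeddings $z$. They call the method *AMA-alignment*. Their analysis concerns convergence to stationary points. It leaves open what even a global minimizer of (1) can achieve.

In limited dimension the scales compete. Separating the points of a small cluster requires spreading them out, and that spread adds noise to every comparison between larger clusters. Three obstacles stand in the way of computing this trade-off. **1)** The temperature is free, so the logits are unbounded and quadratic approximations of the loss do not apply. **2)** Separate bounds for each scale cannot detect a conflict between scales. **3)** At high accuracy, the excess loss is far smaller than the additive errors of the usual entropy estimates.

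**Our model and contributions.** We study the population loss on regular hierarchies, with the anchor kept in the normalizer and the true clusters as regions. The encoder is unrestricted and shared between the two views, and it uses one temperature. The lower bounds therefore apply to every architecture and optimizer.

- We characterize the achievable vectors of local losses, up to $S$ dimensions and an additive $\log(S+1)$ (Theorem 3.1). The lower bound holds for the average region, and the construction controls the worst region.
- On deep scale-free trees with $d$ proportional to $\log N$, we compute how many fine scales an optimal encoder gives up (Theorem 3.2). Objective (1) gives up at most a $1/e$ fraction, whereas global InfoNCE can give up almost all. No fixed weighting that reaches the top scale makes the fraction zero.
- For $\log N\ll d\le N^{o(1)}$, under mild conditions on the affinity, we find the optimal excess loss with its leading constant (Theorem 3.3).

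### 1.1 Other Related Works

Vock et al. [3] give the dimension-free entropy bound for weighted InfoNCE and its equality case. Rank obstructions go back to the softmax bottleneck [4], and Stuart and Wolf [5] turn one into a positive KL lower bound that is uniform in the temperature. Li et al. [6] bound the excess InfoNCE loss from above by a spectral tail, under boundedness assumptions. Liu et al. [7] explain an empirical $1/d$ law through interference between representations.

Dimension lower bounds are also known for triplet accuracy [8], retrieval margins [9], and the squared-error approximation of hierarchical contrasts [10]. Xue et al. [11] connect feature suppression to low dimension in linear models. To our knowledge, none of these works determines the joint optimum of several local losses or a sharp constant for a hierarchy.

Our main external tool is the self-coupling inequality of Zou et al. [2]. The random construction is a spherical relative of Derrida's generalized random energy model [12].

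## 2 Preliminaries

### 2.1 Formulation for Hierarchical Contrastive Learning

Logarithms are natural, and $L=\log N$. We number the scales from fine to coarse.

**Definition 1** (Regular Hierarchy)**.** A regular hierarchy on an $N$-point set $X$ consists of nested partitions at levels $0,\dots,S$. Each level-$\ell$ cluster has $n_\ell$ points, with $n_0=1$, $n_S=N$ and $b_\ell=n_\ell/n_{\ell-1}\ge2$. Write $i\sim_\ell j$ if $i,j$ share a level-$\ell$ cluster. Their *distance* is the least such $\ell$.

**Definition 2** (Semantic Affinity)**.** For a probability vector $(w_0,\dots,w_S)$, let

$$\mathbf K^{\rm sem}_{ij}=\frac1N\sum_{\ell=0}^S\frac{w_\ell}{n_\ell}\,\mathbb 1[i\sim_\ell j].$$

The *scale-free tree* has all $b_\ell$ equal and all $w_\ell$ equal.

This is the co-occurrence matrix of [1] when a natural sample is a random cluster, of level $\ell$ with probability $w_\ell$, and an augmentation is a uniform point of that cluster. Up to normalization, every nonnegative affinity that decreases with distance has this form.

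An *embedding* is any family $z_i\in\mathbb R^d$. Put $D_{ij}=\frac12\|z_i-z_j\|^2$ and $\mathbf K^{\rm rep}_{ij}=e^{-D_{ij}}$. We call it *spherical* if all norms agree. A unit-norm encoder $g$ at temperature $\tau$ corresponds to $z_i=g(x_i)/\sqrt\tau$.

For a region $R$ and $i\in R$, let $P_i$ and $Q_i$ be the normalized $i$-th rows of $\mathbf K^{\rm sem}[R,R]$ and $\mathbf K^{\rm rep}[R,R]$, diagonal included. With $i$ uniform in $R$, the local loss and its excess are

$$\mathcal L(z,R)=-\mathbb E_i\mathbb E_{j\sim P_i}\log Q_i(j),\qquad \mathcal E(z,R)=\mathbb E_i\,\mathbf{KL}(P_i\|Q_i).$$

Thus $\mathcal L$ is the per-anchor cross-entropy between the local subgraph distributions in [1, Eqs. (9)–(10)].

The regions at scale $s$ are the level-$s$ clusters. Let $\mathcal L_s^{\rm avg}$ and $\mathcal L_s^{\max}$ be the average and the maximum of their losses. A constant embedding has loss $\log n_s$, which we call *chance*.

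At scale $s$, the law $P_i$ mixes the uniform laws on the clusters containing $i$ with weights

$$w^s_\ell=\frac{w_\ell}{Z_s}\quad(\ell<s),\qquad w^s_s=\frac1{Z_s}\sum_{k\ge s}w_k\frac{n_s}{n_k}.$$

The normalizer satisfies $Z_s\le1$, so $w^s_\ell\ge w_\ell$ for $\ell\le s$.

### 2.2 Alignment via Information-Constrained Coupling

For random vectors, $\operatorname{Var}$ and $\operatorname{Cov}$ denote the traces of the corresponding matrices. Put $\mathcal I_d(\rho)=-\frac d2\log(1-\rho^2)$.

**Proposition 2.1** (Zou, Chen, Özgür and Wang [2, Theorem 1])**.** *For every finitely supported law on $\mathbb R^d$ and every $\rho\in[0,1)$, there is a pair $(Y,Y')$, each with that law, such that $\operatorname{Cov}(Y,Y')\ge\rho\operatorname{Var}Y$ and $I(Y;Y')\le\mathcal I_d(\rho)$.*

This is their theorem applied in the affine hull of the support, with target cross-covariance $\rho$ times the covariance matrix. We combine it with the Gibbs inequality

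$$\log\mathbb E_Ue^F\ge\mathbb E_TF-\mathbf{KL}(T\|U).\tag{2}$$

For real $d>0$ and $\Lambda\ge0$, define

$$V_d(\Lambda)=\max_{0\le\lambda<1}\frac{\Lambda-\mathcal I_d(\lambda)}{1-\lambda}.\tag{3}$$

Differentiation shows that the maximizer $\lambda$ increases with $\Lambda$ and satisfies

$$\Lambda=\frac{d\lambda}{1+\lambda}+\mathcal I_d(\lambda),\qquad V_d(\Lambda)=\frac{d\lambda}{1-\lambda^2},\qquad V_d'(\Lambda)=\frac1{1-\lambda}.\tag{4}$$

Hence $V_d$ is increasing and strictly convex, $V_d(0)=0$, and $V_{cd}(c\Lambda)=cV_d(\Lambda)$. Using $\Lambda\le V_d(\Lambda)$, we also get

$$V_d'(\Lambda)\ge1+\frac\Lambda d,\qquad V_d'(\Lambda)=1+(1+o(1))\frac\Lambda d\quad\text{as }\frac\Lambda d\to0.\tag{5}$$

## 3 Limits of Multi-scale Alignment

**Overview.** Sec. 3.1 describes all achievable trade-offs between scales. Sec. 3.2 finds the trade-off that a given objective selects. Sec. 3.3 treats the high-accuracy regime, which needs a separate argument.

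### 3.1 The Frontier of Local Contrastive Losses

A *contrast profile* is a sequence $\Lambda=(\Lambda_0,\dots,\Lambda_S)$ with $\Lambda_0=0$ and $0\le\Lambda_\ell-\Lambda_{\ell-1}\le\log b_\ell$. Define

$$\Phi^d_s(\Lambda)=\log n_s-\Lambda_s+\sum_{\ell\le s}w^s_\ell\,V_d(\Lambda_\ell).$$

**Theorem 3.1** (Frontier)**.** *Fix a regular hierarchy, any weights $w$, and an integer $d\ge1$.*

*(a) For every embedding in $\mathbb R^d$ there is one contrast profile $\Lambda$ with*
$$\mathcal L_s^{\rm avg}\ge\Phi_s^d(\Lambda)\quad\text{for all }s.$$

*(b) For every contrast profile there is one spherical embedding in $\mathbb R^{d+S}$ with*
$$\mathcal L_s^{\max}\le\Phi_s^d(\Lambda)+\log(s+1)\quad\text{for all }s.$$
*For any integer $J\ge1$, dimension $d+J$ suffices at an additional cost $L/J$.*

The increment $\Lambda_\ell-\Lambda_{\ell-1}$ measures how much of level $\ell$ the embedding resolves. The formula becomes

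$$\Phi_s^d(\Lambda)=\sum_{\ell\le s}w^s_\ell\Big[\log n_\ell+\Big(\log\frac{n_s}{n_\ell}-\Lambda_s+\Lambda_\ell\Big)+\big(V_d(\Lambda_\ell)-\Lambda_\ell\big)\Big].$$

A positive pair drawn at level $\ell$ thus pays three nonnegative costs: its entropy, the unresolved information above $\ell$, and interference from everything resolved up to $\ell$. The proof is in Appendix A.

**Remark 1.** At each scale, the KL-regularized objective of [1, Eq. (15)] lies between $\mathcal L_s^{\rm avg}$ and $\mathcal L_s^{\max}$. Our three theorems therefore hold for every regularization strength. Theorem 3.1 also allows unrelated mixture weights $w^s$ at different scales. This covers the per-sample normalization in [1, Eq. (11)], which gives different weights from the submatrix form. The other two theorems use the weights of Sec. 2.1.

### 3.2 Scales Lost by Multi-scale Optimization

Consider scale-free trees with $S\to\infty$ and $d/L\to\kappa\in(0,\infty)$. A *weighting* is a fixed probability measure $\nu$ on $(0,1]$ whose support contains $1$. It defines the objective

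$$F_\nu(z)=\sum_{s=1}^S\nu\Big(\Big(\tfrac{s-1}S,\tfrac sS\Big]\Big)\,\mathcal L_s^{\max}(z).$$

The point mass at $1$ gives global InfoNCE. The uniform measure gives (1), divided by $S$.

A sequence of embeddings is *near-optimal* if $F_\nu\le\inf F_\nu+o(L)$. The *lost fraction* $\theta_\nu(\kappa)$ is the largest $\theta\in[0,1]$ such that every near-optimal sequence satisfies

$$\mathcal L_s^{\rm avg}\ge\log n_s-o(L)\quad\text{uniformly for }s\le\theta S.$$

For comparison, perfect alignment has loss $\frac12\log n_s+o(L)$. Put $W(y)=\int_{(y,1]}\nu(dx)/x$.

**Theorem 3.2** (Lost Fraction)**.** *In this setting, write $\theta=\theta_\nu(\kappa)$.*

*(a) For every weighting and every $\kappa$, we have $0<\theta<1$.*

*(b) For global InfoNCE, $V_\kappa(1-\theta)=1$. In particular, $\theta\ge1-\sqrt{2\kappa}$.*

*(c) For objective (1), $\theta\le1/e$ for all $\kappa$, with equality when $\kappa\le1/8$.*

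*(d) If $\nu$ has no atoms in $(0,1)$, then as $\kappa\to\infty$ we have $\theta\to0$ and*
$$\theta\,W(\theta)\sim\frac1{2\kappa}\int x\,d\nu(x).$$

Table 1 evaluates part (d). For large $\kappa$, objective (1) improves on global InfoNCE by a factor $2\log\kappa$. Shifting weight toward the fine scales gives any polynomial rate, but by part (a) it never gives zero. The proof is in Appendix B.

Table 1: Lost fraction as $\kappa\to\infty$, after the limit $S\to\infty$.

| Weighting | $W(y)$ | Asymptotic $\theta_\nu(\kappa)$ |
|---|---|---|
| Global InfoNCE | $1$ | $1/(2\kappa)$ |
| AMA-alignment (1) | $\log(1/y)$ | $1/(4\kappa\log\kappa)$ |
| Density $ax^{a-1}$, $0<a<1$ | $\frac a{1-a}(y^{a-1}-1)$ | $\big(\frac{1-a}{2(1+a)\kappa}\big)^{1/a}$ |

### 3.3 The Dimension Needed for Accurate Alignment

When $d$ is of order $L^2$ or larger, the additive error in Theorem 3.1 can exceed the excess loss itself. The next result removes that error. Let $w_{\min}=\min_\ell w_\ell$ and $w_{\le\delta}=\sum_{\ell:\,n_\ell\le N^\delta}w_\ell$.

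**Theorem 3.3** (Sharp Excess Loss)**.** *Consider regular hierarchies with $N\to\infty$. Suppose that $\log(d/w_{\min})=o(L)$, and that $d\,w_{\le\delta}/L\to\infty$ for every fixed $\delta>0$. Put*

$$\mathcal E_s^*=\frac1{2d}\sum_{\ell\le s}w_\ell^s\log^2n_\ell.$$

*Every embedding in $\mathbb R^d$ has $\mathcal E(z,R)\ge\mathcal E^*_s-o(L^2/d)$ in every region $R$ of every scale $s$. One spherical embedding in $\mathbb R^d$ has $\mathcal E(z,R)\le\mathcal E^*_s+o(L^2/d)$ in all of them. The error terms are uniform.*

**Corollary 3.4.** *On scale-free trees with $S\to\infty$, let $N^{-o(1)}\le\varepsilon=o(L)$. The least dimension in which every region can have excess at most $\varepsilon$ is*
$$(1+o(1))\,\frac{\log^2N}{6\varepsilon}.$$

In this regime one embedding is optimal for all regions at once, up to $o(L^2/d)$. The proofs are in Appendix C.

### 3.4 Some More Discussions

**A second temperature recovers the lost scales.** The near-optimal embedding of Appendix B maps each cluster of level $k=\lfloor\theta S\rfloor$ to a point. Replace each such point by a copy of another embedding of that cluster, shrunk by a factor $t$. To remain spherical, place the copy in the tangent space and project. Multiply the temperature by $t^2$ at scales $s\le k$.

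As $t\to0$, the coarse losses return to their original values, and the fine losses become those of the copy. Build the copy from Theorem 3.1(b) with $\Lambda_\ell=\eta\log n_\ell$, where $\eta\in(0,1)$ satisfies $V_\kappa'(\eta)\le\frac32$. By (7) below, its losses are at most $(1-\eta/4)\log n_s+o(L)$. Theorem 3.2(a) is therefore a consequence of sharing the temperature.

**Why the regions are fixed.** If (1) is also minimized over the regions, it rewards separating related points. Take the binary scale-free tree on $\{\pm1\}^S$, where a level-$\ell$ cluster fixes coordinates $\ell+1,\dots,S$. Embed it as a scaled hypercube, with $D_{ij}$ equal to $\log S$ times the Hamming distance. At scale $s$, use instead the regions that fix coordinates $1,\dots,S-s$. They are nested, have the correct sizes, and are cut out by spherical caps.

In such a region the off-diagonal mass of $P_i$ is at most $S2^{s-S}$. The loss is thus at most $1+S\log S\cdot\min\{1,S2^{s-S}\}$, and (1) is $O(S\log^2S)$. With the true clusters, entropy alone gives $\mathcal L_s^{\rm avg}\ge\frac s2\log2$, so (1) is $\Omega(S^2)$.

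## 4 Conclusion

On regular hierarchies, the losses that multi-scale alignment can reach are described by a convex program with one variable per level. On deep scale-free trees, this quantifies the gain of AMA-alignment over global InfoNCE and shows that a shared temperature still loses fine scales. Accurate alignment requires dimension quadratic in $\log N$. We have not treated irregular hierarchies, separate encoders for the two views, or finite batches. Irregular hierarchies are the natural place to look for a benefit of adaptive region weights.

# A Omitted Proofs in Sec. 3.1

Write $\mathbb E_\ell$ for the expectation over a uniform anchor $i$ and a uniform $j\sim_\ell i$. Put $\phi(x)=e^x-1-x\ge0$.

## A.1 Couplings and the Lower Bound

Theorem 3.1 needs only the case $m=1$ of the following lemma. Appendix C uses large $m$ to control correlations of functions other than the embedding, in the spirit of maximal-correlation bounds for partial sums [13].

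**Lemma A.1** (Diluted Coupling)**.** *Let $A$ be uniform on a finite set, let $x_a\in\mathbb R^d$, let $\rho\in[0,1)$, and let $m\ge1$ be an integer. There is a coupling $(A,A')$ with uniform marginals such that*

$$I(A;A')\le\frac{\mathcal I_d(\rho)}{m^2},\qquad\operatorname{Cov}(x_A,x_{A'})\ge\frac\rho m\operatorname{Var}x_A,$$

*and $\operatorname{Cov}(h_A,h_{A'})\le\frac1m\operatorname{Var}h_A$ for every vector-valued $h$.*

*Proof.* Let $A_1,\dots,A_m$ be independent and uniform. Apply Proposition 2.1 to the law of $Y=\sum_px_{A_p}$. Given $(Y,Y')$, draw tuples $A_{1:m}$ and $A'_{1:m}$ independently from their conditional laws given the respective sums. Each tuple has independent entries, so

$$\sum_{p,q}I(A_p;A_q')\le\sum_qI(A_{1:m};A_q')\le I(A_{1:m};A'_{1:m})\le\mathcal I_d(\rho).$$

Let $(A,A')=(A_p,A'_q)$ for independent uniform indices $p,q$. Convexity of relative entropy gives the information bound. For every $h$,

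$$\operatorname{Cov}(h_A,h_{A'})=\frac1{m^2}\operatorname{Cov}\Big(\sum_ph_{A_p},\sum_qh_{A_q'}\Big).$$

Both sums have variance $m\operatorname{Var}h_A$, so Cauchy–Schwarz gives the upper bound. For $h=x$ the sums are $Y$ and $Y'$, which gives the lower bound. ∎

*Proof of Theorem 3.1(a).* Define

$$v_\ell=\mathbb E_\ell D_{ij},\qquad a_\ell=-\mathbb E_i\log\Big(\frac1{n_\ell}\sum_{j\sim_\ell i}e^{-D_{ij}}\Big)\ge0.$$

Then

$$\mathcal L_s^{\rm avg}=\log n_s-a_s+\sum_{\ell\le s}w_\ell^sv_\ell.\tag{6}$$

The number $v_\ell$ is the average variance of a level-$\ell$ cluster. It is nondecreasing by the law of total variance. Also $a_0=0$, and $a_\ell\le a_{\ell-1}+\log b_\ell$ because the inner sum grows with $\ell$.

Apply Lemma A.1 with $m=1$ and $\rho=\lambda$ to the points of each level-$\ell$ cluster. Under this coupling, the mean of $D_{ij}$ is at most $1-\lambda$ times the variance of the cluster. Applying (2) to each row and averaging gives

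$$a_\ell\le(1-\lambda)v_\ell+\mathcal I_d(\lambda).$$

This holds for every $\lambda$, so $v_\ell\ge V_d(a_\ell)$ by (3).

Now $\Lambda_\ell=\max_{k\le\ell}a_k$ is a contrast profile. Monotonicity of $v$ gives $v_\ell\ge V_d(\Lambda_\ell)$, and $a_s\le\Lambda_s$. Substituting in (6) finishes the proof. ∎

## A.2 The Construction

The next lemma is an integrated form of a Bessel-ratio bound of Amos [14].

**Lemma A.2.** *Let $\omega$ be one coordinate of a uniform unit vector in $\mathbb R^r$, where $r\ge d+1\ge2$. Then $\mathbb E\,e^{-V_d(\Lambda)(1-\omega)}\le e^{-\Lambda}$ for all $\Lambda\ge0$.*

*Proof.* Put $v=V_d(\Lambda)$. Let $y$ be the mean of $\omega$ under the tilted density proportional to $e^{v\omega}(1-\omega^2)^{(r-3)/2}$. Integration by parts gives

$$(r-1)y=v\,\mathbb E_{\rm tilt}(1-\omega^2).$$

So $y\ge0$ and $dy\le v(1-y^2)$. By (4), this means $y\le\lambda$. The derivative of $-\log\mathbb Ee^{-V_d(\Lambda)(1-\omega)}$ in $\Lambda$ is therefore $(1-y)/(1-\lambda)\ge1$. Integrate from $\Lambda=0$. ∎

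**Lemma A.3** (Nested Rotations)**.** *Let $0=\Lambda_0\le\dots\le\Lambda_S$ take at most $J$ distinct positive values, and put $v_\ell=V_d(\Lambda_\ell)$. There is a spherical embedding in $\mathbb R^{d+J}$ in which, for every $\ell$, each level-$\ell$ cluster has variance at most $v_\ell$ and satisfies*

$$\operatorname{avg}e^{-D_{ij}}\le e^{-\Lambda_\ell}.$$

*The average is over its pairs at distance exactly $\ell$. There is also such an embedding with this inequality replaced by $\operatorname{avg}\phi(\Lambda_\ell-D_{ij})\le v_\ell-\Lambda_\ell$.*

*Proof.* We build a configuration of $n_\ell$ vectors of squared norm $v_\ell$, starting from the origin of $\mathbb R^d$. At step $\ell$, if $v_\ell>v_{\ell-1}$, append the coordinate $\sqrt{v_\ell-v_{\ell-1}}$ to every vector. Then take $b_\ell$ copies of the configuration under independent uniform rotations. Distances within a copy do not change.

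If $v_\ell=0$, both inequalities are trivial. Otherwise the current dimension is at least $d+1$. For points in different copies, $D_{ij}$ then has the law of $v_\ell(1-\omega)$. Lemma A.2 gives $\mathbb Ee^{-D_{ij}}\le e^{-\Lambda_\ell}$. Since $\mathbb ED_{ij}=v_\ell$, it also gives $\mathbb E\phi(\Lambda_\ell-D_{ij})\le v_\ell-\Lambda_\ell$. Fix rotations for which the desired average is at most its expectation, and continue.

In the final embedding, every level-$\ell$ cluster is congruent to the configuration of step $\ell$. That configuration lies on a sphere of squared radius $v_\ell$, which bounds its variance. ∎

*Proof of Theorem 3.1(b).* Apply the first version of Lemma A.3 with $J=S$. For a region $R$ of scale $s$, Jensen's inequality gives

$$\mathcal L(z,R)\le\sum_{\ell\le s}w^s_\ell V_d(\Lambda_\ell)+\log\sum_{\ell\le s}n_\ell e^{-\Lambda_\ell}.$$

For a contrast profile, $n_\ell e^{-\Lambda_\ell}$ is nondecreasing. The last sum is thus at most $(s+1)n_se^{-\Lambda_s}$.

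For general $J$, first round each $\Lambda_\ell\in[0,L]$ down to a multiple of $L/J$. The first term does not increase, and the second increases by at most $L/J$. ∎

# B Theoretical Analysis of the Lost Fraction

**Overview of the analysis.** We pass to a continuum problem with a unique minimizer, identify the lost fraction with its initial flat interval, and then apply the optimality conditions.

## B.1 The Limiting Problem

Let $\mathcal C$ be the set of nondecreasing $1$-Lipschitz functions $u$ on $[0,1]$ with $u(0)=0$. It is convex and compact in the uniform norm. Contrast profiles are exactly the sequences $\Lambda_\ell=L\,u(\ell/S)$ with $u\in\mathcal C$. Uniformly in $u\in\mathcal C$ and $x\in(0,1]$,

$$\frac1L\Phi^d_{\lceil xS\rceil}(\Lambda)\longrightarrow\varphi_u(x):=x-u(x)+\frac1x\int_0^xV_\kappa(u(y))\,dy.\tag{7}$$

Indeed, $w^s$ is within $O(1/s)$ of the uniform law in total variation. For $x$ bounded away from zero, (7) is therefore convergence of Riemann sums of uniformly Lipschitz functions. For small $x$, both sides are $O(x+1/S)$.

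Apply Theorem 3.1(b) with $J=\lceil\sqrt d\rceil$ and with $d-J$ in place of $d$. The limit (7) is unchanged and the additive errors are $o(L)$. Together with part (a), this shows that $L^{-1}\inf F_\nu$ converges to the minimum over $\mathcal C$ of

$$\mathcal J(u)=\int\varphi_u\,d\nu=\int(x-u(x))\,d\nu(x)+\int_0^1W(y)V_\kappa(u(y))\,dy.$$

We have $\int_0^1W=1$ and $W>0$ on $(0,1)$. Hence $\mathcal J$ is continuous and strictly convex, with a unique minimizer $u_*$.

**Lemma B.1.** *Let $\theta=\max\{x:u_*(x)=0\}$. Then $0<\theta<1$ and $\theta=\theta_\nu(\kappa)$.*

*Proof.* The derivative of $\mathcal J$ at $u_*$ toward $u$ is $\int_0^1p\,(u'-u_*')$, where

$$p(y)=\int_y^1WV_\kappa'(u_*)-\nu((y,1])=\int_y^1W\,\big(V_\kappa'(u_*)-1\big)-yW(y).\tag{8}$$

The second equality follows from Fubini's theorem. Since $u'$ can be any measurable function with values in $[0,1]$, optimality gives

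$$u_*'=0\ \text{ a.e. on }\{p>0\},\qquad u_*'=1\ \text{ a.e. on }\{p<0\}.\tag{9}$$

If $u_*\equiv0$, then $p=-yW<0$ on $(0,1)$, contradicting (9). So $\theta<1$. As $y\to0$, dominated convergence gives $yW(y)\to0$, while the last integral in (8) tends to a positive number. Thus $p>0$ near zero, and $\theta>0$.

By compactness and uniqueness, the rescaled profiles that Theorem 3.1(a) assigns to a near-optimal sequence converge uniformly to $u_*$. Since $\mathcal L_s^{\rm avg}\ge\log n_s-\Lambda_s$, we obtain $\theta_\nu(\kappa)\ge\theta$.

Conversely, for $x$ slightly larger than $\theta$,

$$\frac1x\int_0^xV_\kappa(u_*)\le\frac{x-\theta}x\,V_\kappa'(1)\,u_*(x)<u_*(x).$$

So $\varphi_{u_*}(x)<x$. The spherical embeddings constructed from $u_*$ are near-optimal and beat chance by $\Omega(L)$ at scale $\lceil xS\rceil$. Hence $\theta_\nu(\kappa)\le\theta$. ∎

## B.2 Proof of Theorem 3.2

Part (a) is Lemma B.1. In the other parts, $p$ is continuous on $(0,1)$. By (9) and the definition of $\theta$,

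$$p\ge0\text{ on }(0,\theta],\qquad p(\theta)=0.\tag{10}$$

**Part (b).** Here $p(y)=\int_y^1V_\kappa'(u_*)-1$ is strictly decreasing. So $u_*(y)=(y-\theta)_+$, and $p(\theta)=0$ reads $V_\kappa(1-\theta)=1$. By (5), $V_\kappa(t)\ge t^2/(2\kappa)$, which gives the stated bound.

**Part (c).** Here $p(1)=0$ and $p'(y)=1-\log(1/y)V_\kappa'(u_*(y))$. By (10), $p'(\theta)\le0$. Since $V_\kappa'(0)=1$, this gives $\theta\le c:=1/e$.

Suppose that $\kappa\le1/8$ and $\theta<c$. Then $p'<0$ on $[\theta,c)$, so $p(c)<0$. Let $y\in(c,1]$ be the next zero of $p$. By (9), $u_*(x)=x-\theta\ge x-c$ on $[c,y]$. Using (5),

$$0>p(c)-p(y)\ge\int_c^yq(x)\,dx,\qquad q(x)=\log(1/x)\,\big(1+8(x-c)\big)-1.$$

We have $q(c)=0$ and $q''(x)=(1-8c-8x)/x^2<0$. Thus $q$ can change sign on $[c,1]$ only from positive to negative. Direct integration gives

$$\int_c^1q=(2-5c)(1-2c)>0.$$

It follows that $\int_c^yq\ge0$, a contradiction.

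**Part (d).** By (5), $V_\kappa'(t)-1=(1+o(1))t/\kappa$ uniformly for $t\in[0,1]$. So $p(y)=-yW(y)+O(1/\kappa)$, which is eventually negative on every compact subset of $(0,1)$. By (9), $u_*(y)\to y$ uniformly, and $\theta\to0$. Finally, (8) and (10) give

$$\theta W(\theta)=\int_\theta^1W\big(V'_\kappa(u_*)-1\big)\sim\frac1\kappa\int_0^1yW(y)\,dy=\frac1{2\kappa}\int x\,d\nu(x).\qquad∎$$

# C Omitted Proofs in Sec. 3.3

Put $\eta=\log(d/w_{\min})=o(L)$. The hypotheses of Theorem 3.3 imply $L/d\to0$, and hence $S\le L/\log2=o(d)$.

## C.1 The Lower Bound

Fix a region $R$ of scale $s$, and restrict all anchors to $R$. Put

$$f_{ij}=\log\frac{Q_i(j)}{P_i(j)},\qquad e_\ell=\mathbb E_\ell\,\phi(f_{ij})\ge0.$$

Both $P_i$ and $Q_i$ sum to one, and $|x|\le1+\phi(x)$. Therefore

$$\mathcal E(z,R)=\sum_{\ell\le s}w^s_\ell e_\ell,\qquad|\mathbb E_\ell f|\le1+e_\ell.\tag{11}$$

This exact decomposition avoids the additive error of Theorem 3.1.

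**Lemma C.1** (One-Level Bound)**.** *Let $k\le\ell\le s$, let $m\ge1$ be an integer, let $\rho\in[0,1)$, and put $\lambda=\rho/m$. Then*

$$(1+\lambda)e_\ell+\lambda e_k\ge\lambda\Big(\log\frac{n_\ell}{n_k}-\eta-2\Big)-\frac{d\lambda^2}{2(1-\rho^2)}-\frac\eta m-\frac1d.$$

*Proof.* For $i\sim_\ell j$, truncate the target by setting

$$C_{ij}=\log\min\{P_i(j),\,d/n_\ell\},\qquad F_{ij}=\log Q_i(j)-C_{ij}\ge f_{ij}.$$

We have $e^{F_{ij}}\le e^{f_{ij}}+n_\ell Q_i(j)/d$. Also, $i\sim_kj$ implies $P_i(j)\ge w_{\min}/n_k$. Hence

$$\log\mathbb E_\ell e^F\le e_\ell+\mathbb E_\ell f+\frac1d,\qquad\mathbb E_kF\ge\mathbb E_kf+\log\frac{n_\ell}{n_k}-\eta.\tag{12}$$

Now work within one level-$\ell$ cluster. There $C_{ij}$ is a nonincreasing function of distance, with range of length at most $\eta$. It is thus a constant plus a nonnegative combination of the kernels $\mathbb 1[i\sim_rj]$, with coefficients summing to at most $\eta$. Consequently

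$$F_{ij}=\langle z_i,z_j\rangle-\langle h_i,h_j\rangle+\alpha_i+\beta_j$$

for some scalars $\alpha_i,\beta_j$ and vectors with $\|h_i\|^2\le\eta$.

Let $\bar z_a,\bar h_a$ be the means over the level-$k$ subcluster $a$. Apply Lemma A.1 to the vectors $\bar z_a$. Then draw $i$ and $j$ independently and uniformly from the subclusters $A$ and $A'$. Call the resulting law $T$.

The marginals of $T$ are uniform, so the terms $\alpha_i,\beta_j$ cancel in the following differences:

$$\mathbb E_TF-\mathbb E_\ell F\ge\lambda\operatorname{Var}\bar z_A-\frac\eta m,\qquad\mathbb E_kF-\mathbb E_\ell F=\operatorname{Var}\bar z_A-\operatorname{Var}\bar h_A\le\operatorname{Var}\bar z_A.$$

The relative entropy of $T$ from the uniform law on pairs is at most

$$\frac{\mathcal I_d(\rho)}{m^2}\le\frac{d\lambda^2}{2(1-\rho^2)}.$$

Average over the level-$\ell$ clusters in $R$ and apply (2):

$$\log\mathbb E_\ell e^F\ge\lambda\,\mathbb E_kF+(1-\lambda)\,\mathbb E_\ell F-\frac\eta m-\frac{d\lambda^2}{2(1-\rho^2)}.$$

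Substitute (12) and $\mathbb E_\ell F\ge\mathbb E_\ell f$. By (11), $\mathbb E_kf-\mathbb E_\ell f\ge-2-e_k-e_\ell$, which gives the claim. ∎

*Proof of the lower bound in Theorem 3.3.* Fix $\delta\in(0,\frac12]$. We show that $\mathcal E(z,R)\ge\mathcal E^*_s-3\delta L^2/d$ for all large $N$. This is trivial if $n_s\le N^\delta$.

Otherwise, (11) and $w^s_k\ge w_k$ give a level $k$ with $n_k\le N^\delta$ and $e_k\le\mathcal E(z,R)/w_{\le\delta}$. For $k\le\ell\le s$, apply Lemma C.1 with

$$\lambda=\frac{\log n_\ell}d,\qquad m=\Big\lfloor\frac{\delta d}L\Big\rfloor,\qquad\rho=m\lambda\le\delta.$$

The terms $\lambda(\eta+2)$, $\eta/m$ and $1/d$ are all $o(L^2/d)$. Also $\lambda\log n_k\le\delta L^2/d$, and $\rho^2/(2(1-\rho^2))\le\delta/3$. For large $N$ we obtain

$$\Big(1+\frac Ld\Big)e_\ell+\frac Ld\,e_k\ge\frac{\log^2n_\ell}{2d}-\frac{2\delta L^2}d.$$

This also holds for $\ell<k$, where the right side is negative. Averaging with weights $w_\ell^s$ gives

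$$\Big(1+\frac Ld+\frac L{d\,w_{\le\delta}}\Big)\mathcal E(z,R)\ge\mathcal E_s^*-\frac{2\delta L^2}d.$$

The factor on the left tends to $1$, and $\mathcal E_s^*\le L^2/(2d)$. None of the estimates depends on $z$, $R$ or $s$. ∎

## C.2 The Upper Bound

Let $\pi_\ell=\sum_{k\ge\ell}w_k/n_k$, so that $P_i(j)$ is proportional to $\pi_\ell$ at distance $\ell$. Put $\Lambda_\ell=\log(\pi_0/\pi_\ell)$. This sequence is nondecreasing, starts at zero, and satisfies $\Lambda_\ell\le\log n_\ell+\eta$.

Apply the second version of Lemma A.3 with $J=S$ and with $d-S$ in place of $d$. For pairs at distance $\ell$, put $r_{ij}=\Lambda_\ell-D_{ij}$. By (5), uniformly in $\ell$,

$$\operatorname{avg}\phi(r_{ij})\le V_{d-S}(\Lambda_\ell)-\Lambda_\ell\le\frac{\log^2n_\ell}{2d}+o\Big(\frac{L^2}d\Big).\tag{13}$$

In every region $Q_i(j)\propto P_i(j)e^{r_{ij}}$, so

$$\mathbf{KL}(P_i\|Q_i)=\log\mathbb E_{P_i}e^r-\mathbb E_{P_i}r\le\mathbb E_{P_i}\phi(r).$$

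Given its distance, a positive pair is uniform among the pairs of the region at that distance. A pair drawn from mixture component $\ell$ has distance at most $\ell$. Averaging (13) therefore gives $\mathcal E(z,R)\le\mathcal E_s^*+o(L^2/d)$. This completes the proof of Theorem 3.3. ∎

## C.3 Proof of Corollary 3.4

On the scale-free tree, $w_{\min}=1/(S+1)$ and $w_{\le\delta}\ge\delta/2$ for $\delta\le1$. So Theorem 3.3 applies whenever $d/L\to\infty$ and $d\le N^{o(1)}$.

Since $w_\ell^s\ge w_\ell$ for $\ell\le s$, the law $w^s$ is stochastically dominated by $w^S=w$. Hence

$$\max_s\mathcal E_s^*=\mathcal E_S^*=\frac{L^2}{2d(S+1)}\sum_{\ell=0}^S\frac{\ell^2}{S^2}=(1+o(1))\frac{L^2}{6d}.$$

For fixed $\delta\in(0,1)$, both dimensions $d_\pm=\lceil(1\pm\delta)L^2/(6\varepsilon)\rceil$ satisfy the hypotheses. For large $N$, one embedding in dimension $d_+$ has excess at most $\varepsilon$ in every region. No embedding in dimension $d_-$ achieves this even for the region $X$. Padding with zero coordinates rules out all smaller dimensions. Letting $\delta\to0$ proves the corollary. ∎
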